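\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\cch}{cch}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\BE}{\mathcal{B}^{\mathrm{Eq}}}
\newcommand{\one}{\mathbf{1}}

\title{Restricted consistency and\\ power-mean bargaining solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lensberg (1988) proved that the Nash solution is the only Pareto optimal, scale-invariant, anonymous, and consistent bargaining solution. We weaken consistency in the way that Nakamura (2025) weakens independence of irrelevant alternatives (IIA): it is imposed only when the players' maximal utilities are equal both before and after the problem is reduced. We consider single-valued solutions on convex problems with a variable, unbounded number of players. Without continuity or any form of IIA, the four axioms force a solution to maximize a power mean of normalized utilities, with one exponent in $[-\infty,1]$ for all problems and populations. The solution is then a normalized CES solution (the Nash solution is one), the lexicographic Kalai--Smorodinsky solution, or a selection from the relative utilitarian solution. Adding Nakamura's independence of timing leaves exactly two solutions, the Nash solution and the lexicographic Kalai--Smorodinsky solution. With weak Pareto optimality and continuity in place of Pareto optimality, the two are the Nash and Kalai--Smorodinsky solutions.
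\end{abstract}

\section{Introduction}

The solutions of Nash (1950) and of Kalai and Smorodinsky (1975) are usually derived from axioms that one satisfies and the other violates. A different question is what follows from the principles on which they agree. Nakamura (2025) takes up this question. He requires independence of irrelevant alternatives (IIA) only between problems in which all players have the same maximal utility. For multi-valued solutions on non-convex problems, he shows that this \emph{weak IIA} and the standard axioms lead to Nash products with endogenous weights. As he notes, the resulting class is very large. Even after two more axioms, its members are indexed by convex sets of weights. Moreover, the objective function is obtained with the help of non-convex problems. On convex problems with three players, even full IIA, Pareto optimality, and continuity do not guarantee that there is one (Peters and Wakker, 1991).

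This paper shows that the common ground of the two solutions can be described sharply on Nash's own domain of convex problems. We let the population vary without bound, and we apply Nakamura's restriction to \emph{consistency}. That axiom says that if some players leave with their payoffs, then the rest have no reason to revise their agreement. Together with Pareto optimality, scale invariance, and anonymity, it characterizes the Nash solution (Lensberg, 1988). It is open to the same objection as IIA, since a departure can change what each remaining player could hope to obtain. Our \emph{restricted consistency} applies only if the maximal utilities are equal across players both before and after the departure.

Our main theorem keeps Lensberg's other three axioms and adds nothing. It states that a single-valued solution satisfying the four axioms maximizes
\[
\Bigl(\frac1n\sum_{i}\Bigl(\frac{x_i}{b_i(S)}\Bigr)^{\rho}\Bigr)^{1/\rho}
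\]
for one $\rho\in[-\infty,1]$, where $b_i(S)$ is the maximal utility of player $i$ in the problem $S$. The value $\rho=0$ gives the Nash solution. At $\rho=-\infty$ the axioms force Imai's (1983) lexicographic version of the Kalai--Smorodinsky solution. At $\rho=1$ they give relative utilitarianism, up to the breaking of ties. The existence of an objective function, its separability, and its constant elasticity are all conclusions, and Lensberg's theorem follows as a corollary.

We then add Nakamura's \emph{independence of timing}, which is invariance under raising all utilities to a common power. Exactly two solutions survive. In the version with weak Pareto optimality and continuity, they are the Nash solution and the Kalai--Smorodinsky solution. Thus these two solutions are singled out by a list of properties that they share. Finally, for a fixed population, we show that weak IIA, independence of timing, and the standard axioms (including continuity) yield Nakamura's maxmin Nash products on convex problems. His axiom of combination improvement is not needed there.

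The solutions themselves are known. Haake and Qin (2018) axiomatize normalized CES solutions as a common generalization of the Nash and Kalai--Smorodinsky solutions; see also Cao (1982) and Sobel (2001) on the connection with relative utilitarianism. It is also classical that a continuous, monotone, symmetric, separable, and homothetic welfare ordering is represented by a power mean (Roberts, 1980). Our contribution is to derive the family when neither an ordering nor continuity is given. Lensberg (1987) derives an additively separable objective, but he assumes continuity and places no restriction on maximal utilities in his consistency axiom. Peters, Tijs, and Zarzuelo (1994) characterize the Kalai--Smorodinsky solution with a different notion of reduced problem. Peitler (2026) characterizes relative utilitarianism with a version of weak IIA and axioms on randomization. Our proof borrows from Lensberg (1988) the idea of placing copies of a problem inside a larger symmetric one. He can rescale the Nash point to equal utilities, which we cannot do without making the maximal utilities unequal. A different construction is therefore needed.

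Sections \ref{s:problem} and \ref{s:axioms} give the model and the axioms. Section \ref{s:main} states the main theorem, and Section \ref{s:special} adds continuity and independence of timing. Section \ref{s:fixed} treats a fixed population, and Section \ref{s:concl} concludes. The proofs are collected in the Appendix.

\section{The bargaining problem}\label{s:problem}

\subsection{Preliminary}

There are countably infinitely many potential players. A \emph{population} is a finite set $N$ of at least two of them, and $n=|N|$. The disagreement point is the origin. A \emph{problem} for $N$ is a compact, convex, comprehensive set $S\subset\R^N_+$ that contains a strictly positive vector.\footnote{We write $x\ge y$ if $x_i\ge y_i$ for all $i$, and $x\gg y$ if $x_i>y_i$ for all $i$. A set $S$ is comprehensive if $x\in S$ and $x\ge y\ge 0$ imply $y\in S$. Products, quotients, and powers of vectors are taken coordinatewise, while $p\cdot x$ is the inner product. The vector of ones is $\one$, the $i$th unit vector is $e^i$, and $t_+=\max\{t,0\}$.} Let $\B_N$ be the set of problems for $N$, and let $\B=\bigcup_N\B_N$. For a compact $A\subset\R^N_+$, let $\cch A$ be the smallest convex comprehensive set containing $A$.

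Put $b_i(S)=\max_{x\in S}x_i$. Let $\BE$ be the set of problems for which $b_i(S)$ does not depend on $i$, and denote the common value by $\beta(S)$. A point $x\in S$ is \emph{weakly efficient} if no $y\in S$ has $y\gg x$. It is \emph{efficient} if no $y\in S\setminus\{x\}$ has $y\ge x$.

For $S\in\B_N$, $x\in S$, and a population $M\subset N$, the \emph{reduced problem} is
\[
S^x_M=\{u\in\R^M_+\mid (u,x_{N\setminus M})\in S\}.
\]

\subsection{Bargaining solutions}

A \emph{solution} $F$ selects one point $F(S)\in S$ for every $S\in\B$. For $\rho\in[-\infty,1]$, the \emph{power mean} $V_\rho$ on $\R^N_+$ is
\[
V_\rho(x)=\Bigl(\frac1n\sum_{i\in N}x_i^\rho\Bigr)^{1/\rho}\quad(\rho\ne0,-\infty),\qquad
V_0(x)=\prod_{i\in N}x_i^{1/n},\qquad V_{-\infty}(x)=\min_{i\in N}x_i .
\]
If $\rho<0$ and some $x_i=0$, we set $V_\rho(x)=0$, so that $V_\rho$ is continuous. For $-\infty<\rho<1$, the \emph{normalized CES solution} $F^\rho$ selects the unique maximizer of $V_\rho(x/b(S))$ over $S$. The \emph{Nash solution} is $F^{\mathrm{Nash}}=F^0$. The \emph{relative utilitarian} outcomes of $S$ are the maximizers of $V_1(x/b(S))$.

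The \emph{Kalai--Smorodinsky solution} $F^{\mathrm{KS}}$ selects the largest multiple of $b(S)$ in $S$. With three or more players, this point need not be efficient. The leximin ordering compares two vectors by comparing their increasing rearrangements lexicographically. The \emph{lexicographic Kalai--Smorodinsky solution} $F^{\mathrm{lex}}$ selects the unique $x\in S$ for which $x/b(S)$ is leximin maximal.

\section{Axioms for solutions}\label{s:axioms}

The first axioms are standard.

\begin{description}
\item[Pareto.] For all $S\in\B$, $F(S)$ is efficient in $S$.
\item[Weak Pareto.] For all $S\in\B$, $F(S)$ is weakly efficient in $S$.
\item[Scale Invariance.] For all $S\in\B_N$ and $a\in\R^N_{++}$, $F(aS)=aF(S)$.
\item[Anonymity.] For all $S\in\B_N$ and all bijections $\pi:N\to N'$, $F(\pi S)=\pi F(S)$, where $\pi$ acts by relabeling coordinates.
\end{description}

Under \emph{anonymity}, any finite set with at least two elements can serve as a population.

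Lensberg's consistency requires $F(S^x_M)=x_M$ whenever $x=F(S)$ and $S^x_M$ is a problem. To see what it ignores, consider
\[
S=\{x\in[0,2]^3\mid x_1+x_2+x_3\le3,\ 2x_2+x_3\le4\}.
\]
Every player can obtain at most $2$, and both $F^{\mathrm{Nash}}$ and $F^{\mathrm{KS}}$ select $(1,1,1)$. Once player 3 leaves with this payoff, player 1 can still obtain $2$, whereas player 2 can obtain only $3/2$. Consistency forbids any response to this change, while $F^{\mathrm{KS}}$ moves to $(8/7,6/7)$. Our axiom is silent in such cases.

\begin{description}
\item[Restricted Consistency.] For all $S\in\B_N\cap\BE$ with $x=F(S)$ and all populations $M\subset N$, if $S^x_M\in\BE$, then $F(S^x_M)\ge x_M$.
\end{description}

Under \emph{Pareto}, $x_M$ is efficient in $S^x_M$, so the conclusion is equivalent to $F(S^x_M)=x_M$. We follow Thomson (1984) in writing an inequality, which accommodates solutions that are only weakly efficient.

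\section{A general representation theorem}\label{s:main}

\begin{theorem}\label{t:main}
If a solution $F$ satisfies \emph{Pareto}, \emph{scale invariance}, \emph{anonymity}, and \emph{restricted consistency}, then there exists $\rho\in[-\infty,1]$ such that for all $S\in\B$,
\begin{equation}\label{e:rep}
F(S)\in\argmax_{x\in S}V_\rho\Bigl(\frac{x}{b(S)}\Bigr).
\end{equation}
More precisely, one of the following holds:
\begin{enumerate}
\item[(a)] $F=F^\rho$ for some $\rho\in(-\infty,1)$;
\item[(b)] $F=F^{\mathrm{lex}}$;
\item[(c)] $F$ selects a relative utilitarian outcome in every problem.
\end{enumerate}
Conversely, all solutions in (a) and (b), and at least one solution in (c), satisfy the four axioms.
\end{theorem}

Apart from ties in (c), an arbitrator who accepts the axioms has one number to choose, namely a degree of inequality aversion. This number cannot depend on the problem or on how many players take part. Unrestricted consistency forces $\rho=0$, as we check in Appendix \ref{a:main}, and this recovers Lensberg's theorem.

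The difficulty in the proof is that the axioms do not directly relate two problems for the same population. In addition, the reduced problems of a typical problem are not in $\BE$. We therefore build a large problem from many copies of a given one, and we add opportunities to trade for groups of players drawn from different copies. These groups overlap so little that the new opportunities leave the reduced problem of each copy exactly unchanged. This determines the solution of the large problem, and hence the choice of each group. Starting from two different problems, we arrange for the same reduced problem to arise twice, which yields a version of the weak axiom of revealed preference. That axiom implies that utility ratios are a fixed power of marginal rates of transformation, and then it implies \eqref{e:rep}.

None of the axioms can be dropped from Theorem \ref{t:main}. (i) Always selecting the origin violates only \emph{Pareto}. (ii) Maximizing $\sum_i\sqrt{x_i}$ without normalization violates only \emph{scale invariance}. (iii) A weighted Nash solution, with fixed unequal positive weights for the potential players, violates only \emph{anonymity}. (iv) Using $F^{\mathrm{Nash}}$ for two players and $F^{\mathrm{lex}}$ otherwise violates only \emph{restricted consistency}.

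\section{Special cases: the Nash and Kalai--Smorodinsky solutions}\label{s:special}

\subsection{Continuity}

To include $F^{\mathrm{KS}}$ itself, we weaken \emph{Pareto} and add the following axiom.

\begin{description}
\item[Continuity.] For every $N$, $F$ is continuous on $\B_N$ in the Hausdorff topology.
\end{description}

\begin{theorem}\label{t:cont}
A solution $F$ satisfies \emph{weak Pareto}, \emph{scale invariance}, \emph{anonymity}, \emph{continuity}, and \emph{restricted consistency} if and only if $F=F^{\mathrm{KS}}$ or $F=F^\rho$ for some $\rho\in(-\infty,1)$.
\end{theorem}

\subsection{Independence of timing}

For $t>0$, let $S^t=\{x^t\mid x\in S\}$. Nakamura (2025) reads $S$ as a set of profiles of linear technologies and $S^m$ as the set of their outputs after $m$ periods. He asks that the chosen profile not depend on the horizon. Since $S^m$ need not be convex, we impose his axiom only when it is.

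\begin{description}
\item[Independence of Timing.] For all $S\in\B$ and all positive integers $m$ with $S^m\in\B$, $F(S^m)=F(S)^m$.
\end{description}

For every problem $S$, the set $S^{1/m}$ is a problem, because $t\mapsto t^m$ is convex and $S$ is convex and comprehensive. The axiom therefore says that the agreement is unchanged when all utilities undergo the same concave transformation $t\mapsto t^{1/m}$.

\begin{theorem}\label{t:two}
\leavevmode
\begin{enumerate}
\item[(i)] A solution $F$ satisfies \emph{Pareto}, \emph{scale invariance}, \emph{anonymity}, \emph{restricted consistency}, and \emph{independence of timing} if and only if $F=F^{\mathrm{Nash}}$ or $F=F^{\mathrm{lex}}$.
\item[(ii)] A solution $F$ satisfies \emph{weak Pareto}, \emph{scale invariance}, \emph{anonymity}, \emph{continuity}, \emph{restricted consistency}, and \emph{independence of timing} if and only if $F=F^{\mathrm{Nash}}$ or $F=F^{\mathrm{KS}}$.
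\end{enumerate}
\end{theorem}

By part (ii), every compromise between the Nash and Kalai--Smorodinsky solutions violates one of six axioms that both satisfy.

\section{Weak IIA and a fixed population}\label{s:fixed}

We now fix $N$, consider solutions defined on $\B_N$ only, and restrict the axioms accordingly. Consistency has no force here, so we return to Nakamura's axiom, stated for single-valued solutions (see also Dubra, 2001).

\begin{description}
\item[Weak IIA.] For all $S,S'\in\B_N\cap\BE$ with $S'\subset S$, if $F(S)\in S'$, then $F(S')=F(S)$.
\end{description}

Let $\Delta=\{w\in\R^N_+\mid\sum_iw_i=1\}$, and put $0^0=1$. A subset of $\Delta$ is \emph{symmetric} if it is invariant under permutations of $N$.

\begin{theorem}\label{t:fixed}
A continuous solution $F$ on $\B_N$ satisfies \emph{weak Pareto}, \emph{scale invariance}, \emph{anonymity}, \emph{weak IIA}, and \emph{independence of timing} if and only if there exists a nonempty, symmetric, closed, convex set $W\subset\Delta$ such that for all $S\in\B_N$,
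\begin{equation}\label{e:maxmin}
F(S)\in\argmax_{x\in S}\ \min_{w\in W}\prod_{i\in N}\Bigl(\frac{x_i}{b_i(S)}\Bigr)^{w_i}.
\end{equation}
\end{theorem}

The objective is that of Proposition 2 in Nakamura (2025), a multiplicative version of the criterion of Gilboa and Schmeidler (1989). If $W\subset\R^N_{++}$, the maximizer is unique and defines a continuous solution. The case $W=\Delta$ gives $F^{\mathrm{KS}}$. By Theorem \ref{t:two}, only two of these solutions extend to all populations in a way that satisfies the axioms of part (ii).

\section{Concluding remark}\label{s:concl}

Restricting consistency to problems with equal maximal utilities turns Lensberg's characterization of one solution into a one-parameter family. The family runs from Kalai--Smorodinsky through Nash to relative utilitarianism, and independence of timing keeps only the first two.

Two matters are left open. We have not determined which ways of breaking ties are admissible in case (c) of Theorem \ref{t:main}; this does not affect the other theorems. Also, the proofs of Theorems \ref{t:main}--\ref{t:two} use arbitrarily large populations, and we make no claim about a bounded number of potential players.

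\appendix
\section{Appendix: proofs of the results}

For $S\in\B_N$ and $z\in S$, define
\[
P(S)=\{p\in\R^N_+\mid p\cdot s\le1\text{ for all }s\in S\},\qquad P(S,z)=\{p\in P(S)\mid p\cdot z=1\}.
\]
The set $P(S)$ is compact, and its elements satisfy $p_i\le1/b_i(S)$. By separation, a vector $z\ge0$ belongs to $S$ if and only if $p\cdot z\le1$ for all $p\in P(S)$. Likewise, $z\in S$ is weakly efficient if and only if $P(S,z)\ne\emptyset$.

A problem is \emph{strictly comprehensive} if all its weakly efficient points are efficient. For $\varepsilon>0$, let
\[
S_\varepsilon=\Bigl\{z\in\R^N_+\Bigm|\max_{p\in P(S)}p\cdot z+\varepsilon\|z\|^2\le1\Bigr\}.
\]
This problem is strictly comprehensive, and no midpoint of two distinct points of it is weakly efficient. It lies in $\BE$ if $S$ does, and it converges to $S$ as $\varepsilon\to0$.

In a population $N\times G$, we call $N\times\{g\}$ \emph{block} $g$. The vector equal to $z\in\R^N$ in every block is $z^{[G]}$, and the product of copies of $S$ over the blocks is $S^{[G]}$. For $G=[K]=\{1,\dots,K\}$, we write $z^{[K]}$ and $S^{[K]}$.

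Throughout Appendices \ref{a:weak} and \ref{a:power}, $F$ satisfies \emph{weak Pareto}, \emph{scale invariance}, \emph{anonymity}, and \emph{restricted consistency}. Call $S$ \emph{regular} if $S\in\BE$ and, in addition, either $S$ is strictly comprehensive or $F$ satisfies \emph{Pareto}. If $S$ is regular, then $F(S)$ is efficient.

\subsection{A weak axiom of revealed preference}\label{a:weak}

\begin{lem}\label{l:link}
Let $S\in\B_N$ be regular and $x=F(S)$. Fix a nonempty $M\subset N$ and numbers $\beta\ge\beta(S)$ and $\delta,\varepsilon>0$. There is $K_0$ such that the following holds for all $K\ge K_0$, where $J=M\times[K]$ and $\xi=x_M^{[K]}$.

Let $Q\subset[0,\beta]^J$ be any compact set that contains $\beta e^j$ for all $j\in J$ and satisfies
\begin{equation}\label{e:loss}
p_M^{[K]}\cdot(r-\xi)\le-\delta K\quad\text{for all $r\in Q$ and all $p\in P(S)$ with $p\cdot x\ge1-\delta$.}
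\end{equation}
Then there is a compact set $Z\subset[0,\beta]^J$ such that
\[
F(\cch(Q\cup Z))\ge\xi\qquad\text{and}\qquad\sum_{j\in J}(z_j-\xi_j)_+\le\varepsilon K\quad\text{for all }z\in Z.
\]
If $P(S,x)$ contains a strictly positive vector, we can take $Z=\{\xi\}$.
\end{lem}

\begin{proof}
Each use of ``large $K$'' below refers to a bound that does not depend on $Q$.

Let $G$ be the group $(\mathbb Z/3\mathbb Z)^J$, with standard basis $(a_j)_{j\in J}$. For $j=(i,k)\in J$, put $\tau(j)=i$. In the population $N\times G$, define for each $h\in G$ the \emph{link}
\[
L_h=\{(\tau(j),h+a_j)\mid j\in J\},
\]
and identify it with $J$. Links have two properties.
\begin{enumerate}
\item[(A)] A link has at most one player in each block.
\item[(B)] If $h\ne0$, then $L_h$ meets at most one of the blocks $a_l$, $l\in J$.
\end{enumerate}
Property (B) holds because $h=a_l-a_j\ne0$ determines $l$ and $j$.

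Write $\bar x=x^{[G]}$. For $r\in\R^J_+$, let $v(h,r)$ be the vector that equals $r$ on $L_h$ and $\bar x$ elsewhere. Define
\[
T=\cch\Bigl(S^{[G]}\cup\{v(h,r)\mid h\in G,\ r\in Q\}\cup\{\beta e^{(i,g)}\mid(i,g)\in N\times G\}\Bigr).
\]
We call the points listed in this definition \emph{generators}. The problem $T$ lies in $\BE$, has $\beta(T)=\beta$, and is invariant under translations of $G$.

\medskip\noindent\emph{Step 1: $F(T)=\bar x$.}
Let $p,q\in P(S)$, and let $\varphi$ equal $q$ in block $0$ and $p$ in every other block. We claim that for large $K$,
\begin{equation}\label{e:support}
\varphi\cdot t\le|G|\quad\text{for all }t\in T.
\end{equation}
Since $\varphi\ge0$, it suffices to check the generators. Put $c=\beta/\beta(S)$. The claim is clear on $S^{[G]}$, and $\varphi\cdot\beta e^{(i,g)}\le c\le|G|$. For the other generators,
\[
\varphi\cdot v(h,r)=\varphi\cdot\bar x+\varphi_{L_h}\cdot(r-\xi).
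\]
Suppose that $p\cdot x\ge1-\delta$. The first term is at most $|G|$. By (A), $\varphi_{L_h}$ differs from $p_M^{[K]}$ in at most one coordinate, so \eqref{e:loss} bounds the second term by $-\delta K+c\le0$. Suppose instead that $p\cdot x<1-\delta$. Then the first term is at most $|G|-\delta(|G|-1)$, and the second is at most $c|J|$. As $|G|=3^{|J|}$, \eqref{e:support} follows for large $K$, uniformly in $p$ and $q$.

By \emph{anonymity}, $F(T)=z^{[G]}$ for some $z$. Taking $q=p$ in \eqref{e:support} shows that $z\in S$. Since $S^{[G]}\subset T$, the point $z$ is weakly efficient in $S$, and it is efficient if $F$ satisfies \emph{Pareto}. By regularity, it is efficient in either case.

Now choose $p\in P(S,z)$. If $u$ belongs to the reduced problem of $T$ at $z^{[G]}$ for block $0$, then \eqref{e:support} gives $q\cdot u\le1$ for all $q\in P(S)$. This reduced problem also contains $S$, so it equals $S$. \emph{Restricted consistency} gives $x\ge z$, and hence $z=x$.

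\medskip\noindent\emph{Step 2: the reduced problem of a link.}
Let $R=T^{\bar x}_{L_0}$. Since $Q\subset R\subset[0,\beta]^J$, we have $R\in\BE$. Therefore $F(R)\ge\xi$.

Define $T'$ as $T$ but without the generators $v(0,r)$, and put $Z=(T')^{\bar x}_{L_0}$. Then $\xi\in Z\subset R$. If $u\in R$, then
\[
v(0,u)\le\lambda v(0,r)+(1-\lambda)t
\]
for some $\lambda\in[0,1]$, some $r$ in the convex hull of $Q$, and some $t\in T'$. If $\lambda<1$, then $t\ge\bar x$ outside $L_0$, so $t_{L_0}\in Z$. It follows that $R=\cch(Q\cup Z)$.

\medskip\noindent\emph{Step 3: the bound on $Z$.}
Since $x$ is efficient and $S$ is compact, there is $\eta>0$, independent of $K$, such that for all $i\in N$, $s\in S$, and $\alpha\ge0$,
\begin{equation}\label{e:eta}
(\alpha,x_{N\setminus\{i\}})\le s+\eta\beta\one\quad\Longrightarrow\quad\alpha\le x_i+\frac{\varepsilon}{2|M|}.
\end{equation}
Let $z\in Z$, and take a finite convex combination of generators of $T'$ that dominates $v(0,z)$. Let $\theta_j$ be the total weight of the generators whose restriction to block $a_j$ is not in $S$. By (B), each generator of $T'$ is counted for at most one $j$. Hence $\sum_j\theta_j\le1$.

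In block $a_j$, we have $(z_j,x_{N\setminus\{\tau(j)\}})\le s+\theta_j\beta\one$ for some $s\in S$. At most $1/\eta$ indices have $\theta_j>\eta$, and \eqref{e:eta} applies to all the others. Thus, for large $K$,
\[
\sum_j(z_j-\xi_j)_+\le\frac{\varepsilon K}{2}+\frac\beta\eta\le\varepsilon K .
\]

\medskip\noindent\emph{Step 4: the case of a strictly positive $p\in P(S,x)$.}
Let $R_0=\cch(Q\cup\{\xi\})\subset R$. We show that $R=R_0$. Take $q\in P(R_0)$, so that $q_j\le1/\beta$. Let $\varphi$ equal $(q_j/p_{\tau(j)})\,p$ in block $a_j$ for each $j\in J$, and $p$ in all other blocks. Then $\varphi_{L_0}=q$, and the coordinates of $\varphi$ are bounded by a constant $C$ depending only on $p$ and $\beta$.

We evaluate $\varphi\cdot(t-\bar x)$ at the generators $t$ of $T$, for large $K$.
\begin{itemize}
\item On $S^{[G]}$, it is at most $0$.
\item At $\beta e^{(i,g)}$, it is at most $C\beta-(|G|-|J|)\le0$.
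\item At $v(h,r)$ with $h\ne0$, it is at most $-\delta K+C\beta\le0$, by (A), (B), and \eqref{e:loss}.
\item At $v(0,r)$, it equals $q\cdot(r-\xi)\le1-q\cdot\xi$.
\end{itemize}
Since $1-q\cdot\xi\ge0$, we obtain $\varphi\cdot(t-\bar x)\le1-q\cdot\xi$ on $T$. For $u\in R$, the choice $t=v(0,u)$ gives $q\cdot u\le1$. As $q\in P(R_0)$ was arbitrary, $u\in R_0$.
\end{proof}

\begin{lem}\label{l:warp}
Let $S\in\B_N$ and $S'\in\B_{N'}$ be regular, with $x=F(S)$ and $x'=F(S')$. Suppose that $P(S',x')$ contains a strictly positive vector. Then there is no nonempty $M\subset N\cap N'$ such that
\begin{align}
p_M\cdot x'_M&<p_M\cdot x_M&&\text{for all }p\in P(S,x),\label{e:w1}\\
p'_M\cdot x_M&<p'_M\cdot x'_M&&\text{for all }p'\in P(S',x').\label{e:w2}
\end{align}
\end{lem}

\begin{proof}
Suppose that there is such an $M$. By compactness, there is $\delta>0$ such that $p_M\cdot(x'_M-x_M)\le-2\delta$ whenever $p\in P(S)$ and $p\cdot x\ge1-\delta$, and such that the same holds with the two problems exchanged. For such $p$, we also have $p_M\cdot x_M\ge2\delta$, and likewise for $S'$.

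Let $\beta=\max\{\beta(S),\beta(S')\}$ and $\varepsilon=\delta\beta(S')$. Take $K$ large enough that Lemma \ref{l:link} applies to both problems and that $\delta K\ge\beta/\min\{\beta(S),\beta(S')\}$. Put $\xi=x_M^{[K]}$, $\xi'=(x'_M)^{[K]}$, and $E=\{\beta e^j\mid j\in M\times[K]\}$.

The set $Q=E\cup\{\xi'\}$ satisfies \eqref{e:loss} for $S$. Lemma \ref{l:link} gives a set $Z$ such that $F(R)\ge\xi$, where
\[
R=\cch(E\cup\{\xi'\}\cup Z).
\]
If $z\in Z$ and $p'\in P(S')$ with $p'\cdot x'\ge1-\delta$, then
\[
(p'_M)^{[K]}\cdot(z-\xi')\le(p'_M)^{[K]}\cdot(\xi-\xi')+\frac{\varepsilon K}{\beta(S')}\le-\delta K.
\]
Hence $Q'=E\cup Z$ satisfies \eqref{e:loss} for $S'$. Since $\cch(Q'\cup\{\xi'\})$ is the same problem $R$, the last assertion of Lemma \ref{l:link} gives $F(R)\ge\xi'$.

Take a strictly positive $p'\in P(S',x')$. By \eqref{e:loss}, $\xi'$ maximizes $(p'_M)^{[K]}\cdot r$ over $R$, so it is efficient in $R$. Thus $\xi'=F(R)\ge\xi$. This contradicts \eqref{e:w1}, because $P(S,x)$ is nonempty.
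\end{proof}

\subsection{The power mean}\label{a:power}

Call a pair $(y,p)\in\R^M_+\times\R^M_{++}$ \emph{revealed} if there is a regular problem $S$, for a population containing $M$, such that $x=F(S)$ has the following properties:
\begin{itemize}
\item $x_M=y$, and $P(S,x)$ contains a strictly positive vector;
\item if $u\in\R^M_+$ and $p\cdot u<p\cdot y$, then $q_M\cdot u<q_M\cdot y$ for all $q\in P(S,x)$.
\end{itemize}
A revealed pair remains revealed if we relabel the players, restrict it to a subset of $M$, or multiply $y$ or $p$ by a positive number. Lemma \ref{l:warp} has two immediate consequences.
\begin{enumerate}
\item[(R1)] If $(y,p)$ and $(y',p')$ are revealed on the same set, then $p\cdot y'\ge p\cdot y$ or $p'\cdot y\ge p'\cdot y'$.
\item[(R2)] If $S$ is regular, $y\in S$ is not weakly efficient, and $(y,p)$ is revealed, then $p\cdot F(S)\ge p\cdot y$.
\end{enumerate}

\begin{lem}\label{l:test}
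For $i\in N$, let $\psi_i:\R_+\to\R_+$ be convex and continuously differentiable, with $\psi_i(0)=0$ and $\psi_i'>0$. For each $C>0$, there is $z\in\R^N_+$ such that $\sum_i\psi_i(z_i)=C$ and $(z,(\psi_i'(z_i))_{i\in N})$ is revealed.
\end{lem}

\begin{proof}
Choose $A$ with $\psi_i(A)\ge C$ for all $i$. Choose $K\ge2$ with $c_i:=KC-\psi_i(A+1)\ge0$ for all $i$. Define
\[
\Psi(u)=\sum_{(i,k)\in N\times[K]}\bigl(\psi_i(u_{ik})+c_i(u_{ik}-A)_+^2\bigr),\qquad T=\{u\ge0\mid\Psi(u)\le KC\}.
\]
Every maximal utility in $T$ is $A+1$, and $T$ is strictly comprehensive. So $T$ is regular. By \emph{anonymity} and \emph{weak Pareto}, $x=F(T)$ has the form $z^{[K]}$ and satisfies $\Psi(x)=KC$. This implies $z\le A\one$ and $\sum_i\psi_i(z_i)=C$.

The gradient $\nabla\Psi(x)$ has coordinates $\psi_i'(z_i)>0$, and a positive multiple of it lies in $P(T,x)$. By the Kuhn--Tucker theorem, each $q\in P(T,x)$ equals $\mu\nabla\Psi(x)-\nu$, where $\mu>0$, $\nu\ge0$, and $\nu\cdot x=0$. Hence $q\cdot(u-x)\le\mu\nabla\Psi(x)\cdot(u-x)$ for all $u\ge0$. Thus $(x,\nabla\Psi(x))$ is revealed, and so is its restriction to one block.
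\end{proof}

Taking linear functions $\psi_i$, we see that for every $p\gg0$, some pair $(y,p)$ with $y\ne0$ is revealed. For $t>0$, define the nonempty set
\[
\Gamma(t)=\bigl\{y_2/y_1\bigm|y\in\R^2_+\setminus\{0\}\text{ and }(y,(t,1))\text{ is revealed}\bigr\}\subset[0,\infty].
\]

\begin{lem}\label{l:power}
Either $\Gamma(t)=\{\infty\}$ for all $t>1$, or there is $\sigma\in[0,\infty)$ such that $\Gamma(t)=\{t^\sigma\}$ for all $t>0$. In the first case, $(y,\one)$ is revealed for every $N$ and every $y\in\R^N_{++}$. In the second, $(p^{-\sigma},p)$ is revealed for every $N$ and every $p\in\R^N_{++}$.
\end{lem}

\begin{proof}
Let $(y,p)$ and $(y',p')$ be revealed two-person pairs with $y,y'\ne0$. Applying (R1) to all positive multiples of $y'$ gives
\[
0\le(p\cdot y')(p'\cdot y)-(p\cdot y)(p'\cdot y')=(p_1p_2'-p_2p_1')(y_1'y_2-y_1y_2').
\]
Therefore
\begin{equation}\label{e:mono}
t<t',\quad s\in\Gamma(t),\quad s'\in\Gamma(t')\quad\Longrightarrow\quad s\le s'.
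\end{equation}
Two copies of a player with $z_i>0$ in the proof of Lemma \ref{l:test} show that $1\in\Gamma(1)$.

Suppose first that $\Gamma(t)=\{\infty\}$ for all $t>1$. Then every revealed pair $(z,p)$ has $z_i=0$ whenever $p_i>p_j$ for some $j$. Given $y\gg0$, apply Lemma \ref{l:test} with $\psi_i(t)=\exp(t-y_i)-\exp(-y_i)$ and $C=\sum_i\psi_i(y_i)$. We obtain a revealed pair $(z,p)$ with $p_i=\exp(z_i-y_i)$ and $\sum_ip_i=n$. If $p\ne\one$, then $p_i>1>p_j$ for some $i$ and $j$. But then $z_i>y_i>0$, a contradiction. Hence $(z,p)=(y,\one)$.

Suppose next that $\Gamma(t_0)$ contains a finite number for some $t_0>1$. By \eqref{e:mono}, $\Gamma(t)\subset[1,\infty)$ for $1<t<t_0$. Let $t,t'>1$, $s\in\Gamma(t)$, and $s'\in\Gamma(t')$. Let $k$ and $l$ be positive integers with $t^k<(t')^l$, and choose $r>t$ and $r'\in(1,t')$ with $r^k<(r')^l$.

Take a finite set of positive numbers that contains $1,r,\dots,r^k$ and $r',\dots,(r')^l$, and in which the ratio of each element to the preceding one is less than $t_0$. Use its elements as the coordinates of $p$, and let $(y,p)$ be revealed with $y\ne0$. Write $y(\pi)$ for the utility of the player with $p_i=\pi$. If one of two consecutive players has positive utility, then so does the other. Hence $y\gg0$.

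We have $y(r^m)/y(r^{m+1})\in\Gamma(r)$ for $0\le m<k$, and similarly for $r'$. Also, $y(1)/y(\pi)\in\Gamma(\pi)$. Thus \eqref{e:mono} yields
\[
s^k\le\frac{y(1)}{y(r^k)}\le\frac{y(1)}{y((r')^l)}\le(s')^l.
\]
In particular, $s$ is finite. Letting $k/l$ increase to $\log t'/\log t$ gives $\log s/\log t\le\log s'/\log t'$. By symmetry, equality holds. So there is $\sigma\in[0,\infty)$ with $\Gamma(t)=\{t^\sigma\}$ for all $t>1$. Exchanging the two players extends this to $t<1$, and \eqref{e:mono} extends it to $t=1$.

Finally, for any $p\gg0$, take a revealed pair $(y,p)$ with some $y_i>0$. Then $y_j/y_i=(p_i/p_j)^\sigma$ for all $j$, so $y$ is a positive multiple of $p^{-\sigma}$.
\end{proof}

Set $\rho=1$ in the first case of Lemma \ref{l:power}. In the second case, set $\rho=1-1/\sigma$, with $\rho=-\infty$ if $\sigma=0$.

\begin{lem}\label{l:max}
For every regular problem $S$, $F(S)$ maximizes $V_\rho$ over $S$.
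\end{lem}

\begin{proof}
Suppose that $x=F(S)$ is not a maximizer. By continuity of $V_\rho$, there is $y\in S$ such that $y\gg0$, $y$ is not weakly efficient, and $V_\rho(y)>V_\rho(x)$. In each case we find a revealed pair that contradicts (R2).

If $\rho=1$, the pair is $(y,\one)$.

If $\rho=-\infty$, let $\alpha=\min_iy_i>\min_ix_i$. Choose $p\gg0$ with $p\cdot x<p\cdot\alpha\one$. The pair is $(\alpha\one,p)$.

If $-\infty<\rho<1$, the mean value theorem gives $z=x+\lambda(y-x)$, with $0<\lambda<1$, such that $\nabla V_\rho(z)\cdot(y-x)>0$. The point $z\in S$ is strictly positive and is not weakly efficient. The gradient is a positive multiple of $p=z^{\rho-1}=z^{-1/\sigma}$. Hence $(z,p)$ is revealed, and $p\cdot x<p\cdot z$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{a:main}

Under \emph{Pareto}, every problem in $\BE$ is regular. Lemma \ref{l:max} and \emph{scale invariance} give \eqref{e:rep}. This proves (a) if $-\infty<\rho<1$, and (c) if $\rho=1$.

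Let $\rho=-\infty$. For $S\in\BE$, let $\ell(S)$ be the unique leximin maximal point of $S$. We prove $F(S)=\ell(S)$, for all populations at once, by induction on the number $d$ of distinct coordinates of $\ell=\ell(S)$. Let $\lambda=\min_i\ell_i>0$. If $d=1$, then $F(S)\ge\lambda\one=\ell$ by \eqref{e:rep}, and equality holds because $\ell$ is efficient.

Let $d>1$. Put $I=\{i\mid\ell_i=\lambda\}$ and $M=N\setminus I$. Every $z\in S$ with $z\ge\lambda\one$ has $z_I=\lambda\one$, since otherwise $(z+\ell)/2$ would be leximin better than $\ell$. Let $\beta=\beta(S)$, and choose $K\ge2$ with $\beta/(K-1)<\lambda$. For $j\in M\times[K]$, let $w^j$ equal $\lambda$ on $I\times[K]$, $\beta$ at $j$, and $0$ elsewhere. Define
\[
T=\cch\bigl(S^{[K]}\cup\{w^j\mid j\in M\times[K]\}\bigr)\in\BE.
\]
The average of the blocks of $w^j$ is at most $\lambda\one$, so the average of the blocks of any point of $T$ lies in $S$. By \emph{anonymity} and \emph{Pareto}, $F(T)=z^{[K]}$ for an efficient point $z$ of $S$. By \eqref{e:rep}, $z\ge\lambda\one$, and hence $z_I=\lambda\one$.

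We first show that $z=F(S)$. Suppose that $(u,z,\dots,z)\le(1-\mu)s+\mu w$, where $\mu\in[0,1]$, $s\in S^{[K]}$, and $w$ is a convex combination of the $w^j$. Averaging the last $K-1$ blocks gives $z\le(1-\mu)s'+\mu w'$, with $s'\in S$, $w'_I=z_I$, and $w'_M\ll z_M$. This excludes $\mu=1$. If $0<\mu<1$, then $s'\ge z$ and $s'\ne z$, which contradicts efficiency. So $\mu=0$ and $u\in S$. The reduced problem of the first block is therefore $S$, and \emph{restricted consistency} gives $F(S)=z$.

Now let $R$ be the reduced problem of $T$ at $z^{[K]}$ for $M\times[K]$. It contains every $\beta e^j$, so $R\in\BE$. It also contains $\ell_M^{[K]}$ and is invariant under permutations of $[K]$. By uniqueness, $\ell(R)=\zeta^{[K]}$ for some $\zeta$, and $\zeta$ is at least as good as $\ell_M$ in the leximin ordering. Since $(\ell_I,\zeta)\in S$, we have $\zeta=\ell_M$. Thus $\ell(R)$ has $d-1$ distinct coordinates. The induction hypothesis and \emph{restricted consistency} give $\ell_M^{[K]}=F(R)\ge z_M^{[K]}$. Hence $\ell\ge z$, and so $F(S)=z=\ell$. By \emph{scale invariance}, $F=F^{\mathrm{lex}}$.

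For the converse, choose in (c) the relative utilitarian outcome that maximizes $\sum_i\sqrt{x_i/b_i(S)}$. This solution, $F^\rho$, and $F^{\mathrm{lex}}$ clearly satisfy the first three axioms. On $\BE$, normalization does not affect their rankings. Each of them then selects the unique best point of an ordering whose comparisons do not depend on players with the same utility at both points. The restriction of this point to $M$ is best in the reduced problem, which gives \emph{restricted consistency}. \qed

\medskip
To recover Lensberg's theorem, suppose also that $F$ is consistent without restriction. The triangle $D=\{z\in\R^2_+\mid2z_1+z_2\le1\}$ is the reduced problem of one block in the proof of Lemma \ref{l:test}, with $\psi_1(t)=2t$, $\psi_2(t)=t$, and $C=1$. Hence $F_2(D)/F_1(D)\in\Gamma(2)$. The other three axioms give $F(D)=(1/4,1/2)$. Therefore $\sigma=1$ and $\rho=0$.

\subsection{Proof of Theorem \ref{t:cont}}

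Let $F$ satisfy the axioms. By Lemma \ref{l:max} and \emph{scale invariance}, \eqref{e:rep} holds for all strictly comprehensive problems.

Suppose that $\rho=1$. For $a\in(0,1)$ and small $\varepsilon>0$, the two-person problem $\cch\{e^1,e^2,(1+\varepsilon)(a,1-a)\}$ is strictly comprehensive, so $F$ selects $(1+\varepsilon)(a,1-a)$. By \emph{continuity}, $F(\cch\{e^1,e^2\})=(a,1-a)$ for every $a$, which is impossible.

If $-\infty<\rho<1$, then $F=F^\rho$ on strictly comprehensive problems. If $\rho=-\infty$, then $F=F^{\mathrm{KS}}$ on these problems, because there $F^{\mathrm{KS}}(S)$ is efficient and hence is the only maximizer. Both $F^\rho$ and $F^{\mathrm{KS}}$ are continuous by the maximum theorem. Since $S_\varepsilon\to S$, the equalities extend to all problems.

For the converse, it remains to check \emph{restricted consistency} for $F^{\mathrm{KS}}$. If $S\in\BE$, then $x=F^{\mathrm{KS}}(S)$ is a multiple of $\one$. If also $S^x_M\in\BE$, then $F^{\mathrm{KS}}(S^x_M)$ is the largest multiple of $\one$ in a set that contains $x_M$. \qed

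\subsection{Proof of Theorem \ref{t:two}}

We have $b(S^m)=b(S)^m$. The map $x\mapsto x^m$ preserves the ranking of products, the leximin ordering, and equality of coordinates. Thus $F^{\mathrm{Nash}}$, $F^{\mathrm{lex}}$, and $F^{\mathrm{KS}}$ satisfy \emph{independence of timing}.

By Theorems \ref{t:main} and \ref{t:cont}, it remains to show that a solution satisfying \eqref{e:rep} with $\rho\notin\{0,-\infty\}$ violates this axiom. For $t>1$, let
\[
S=\{x\in[0,1]^2\mid tx_1+x_2\le t\},
\]
so that $b(S)=\one$. Since $F(S^{1/2})$ maximizes $V_\rho$ over $S^{1/2}$, its square maximizes $V_{\rho/2}$ over $S$. Under \emph{independence of timing}, $F(S)$ would maximize both $V_\rho$ and $V_{\rho/2}$.

For fixed $r\in(-\infty,1)$ and $t$ close to $1$, the maximizer of $V_r$ over $S$ has $x_2/x_1=t^{1/(1-r)}$. The unique maximizer of $V_1$ has $x_2/x_1=t/(t-1)$. So $V_\rho$ and $V_{\rho/2}$ have no common maximizer when $t$ is close to $1$. \qed

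\subsection{Proof of Theorem \ref{t:fixed}}

For $W$ as in the theorem, put $V_W(x)=\min_{w\in W}\prod_ix_i^{w_i}$. This function is nondecreasing, concave, and homogeneous of degree one. Since $W$ contains $\one/n$, we have $0\le V_W\le V_0$. Hence $V_W$ is continuous on all of $\R^N_+$.

\medskip\noindent\emph{Only if.} Let $F$ be continuous and satisfy the axioms.

\medskip\noindent\emph{Step 1: $F(S)\gg0$.} We may assume that $b(S)=\one$. Then $S^{1/m}$ converges to the unit cube, whose solution is $\one$. So $F(S)^{1/m}=F(S^{1/m})\to\one$.

\medskip\noindent\emph{Step 2: if $S,R\in\BE$, $x=F(S)\in R$, and $R\cap U\subset S$ for an open set $U\ni x$, then $F(R)=x$.} Put $R_0=R\cap S$ and $R_t=(1-t)R_0+tR$ for $t\in[0,1]$. These problems are in $\BE$, and $R_0\subset R_t\subset R$. By \emph{weak IIA}, $F(R_0)=x$. If $F(R_t)\in U$, then $F(R_t)\in R_0$, and \emph{weak IIA} gives $F(R_t)=x$. By \emph{continuity}, the set of $t$ with $F(R_t)=x$ is both open and closed in $[0,1]$. It therefore contains $1$.

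\medskip\noindent\emph{Step 3: weights.} Call $S$ \emph{smooth} if $S=\{z\ge0\mid\Psi(z)\le1\}$, where $\Psi$ is continuous, convex, and nondecreasing, and is continuously differentiable with strictly positive gradient on $\R^N_{++}$. Smoothness is preserved by rescaling, relabeling, and taking $m$th roots. Smooth problems are dense: approximate $P(S)$ by finitely many strictly positive vectors $p^l$, and use $\Psi(z)=\sum_l(p^l\cdot z)^r$ with $r$ large.

For a smooth $S\in\BE$ with $x=F(S)$, let $w=w(S)\in\Delta$ be proportional to $(x_i\partial_i\Psi(x))_{i\in N}$. Then $w\gg0$, and $w\cdot(z/x)\le1$ for all $z\in S$. If $w\cdot(z/x)<1$, then $x+\mu(z-x)\in S$ for small $\mu>0$. Moreover, for $\alpha>0$,
\[
F(\alpha S^{1/m})=\alpha x^{1/m}\qquad\text{and}\qquad w(\alpha S^{1/m})=w(S).
\]

Let $S'\in\BE$ be another smooth problem. Put $w'=w(S')$ and $u=(\log x_i)_{i\in N}$. We claim that
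\begin{equation}\label{e:min}
w\cdot u\le w'\cdot u .
\end{equation}
Suppose instead that $w'\cdot u<t<w\cdot u$. Fix $\beta>1$ with $\beta w\ll\one$ and $\beta w'\ll\one$. Let $y=x^{1/m}$ and $y'=\exp(t/m)\one$. For large $m$, a first-order expansion in $1/m$ gives
\[
w\cdot(y'/y)<1,\quad w'\cdot(y/y')<1,\quad\beta w\ll y\ll\beta\one,\quad\beta w'\ll y'\ll\beta\one .
\]
Fix such an $m$. Replace $y'$ by $\exp(t/m)F(S')^{1/k}$, with $k$ large enough to preserve these inequalities. Let $R=\cch(\{y,y'\}\cup\{\beta e^i\mid i\in N\})\in\BE$.

Every $z\in R$ is dominated by $y+\mu(r-y)$ for some $\mu\in[0,1]$ and some convex combination $r$ of $y'$ and the points $\beta e^i$. The number $w\cdot(r/y)$ is bounded by a constant below $1$. So $\mu$ must be small when $z$ is close to $y$, and then $z\in S^{1/m}$. Step 2 gives $F(R)=y$. The same argument with $\exp(t/m)(S')^{1/k}$ gives $F(R)=y'$. Since $y\ne y'$, this proves \eqref{e:min}.

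\medskip\noindent\emph{Step 4: the representation.} Let $W$ be the closed convex hull of the vectors $w(S)$ over smooth $S\in\BE$. It is symmetric by \emph{anonymity}. For such an $S$, with $x=F(S)$ and $z\in S$, inequality \eqref{e:min} and the weighted arithmetic--geometric mean inequality give
\[
V_W(z)\le\prod_iz_i^{w_i(S)}\le\prod_ix_i^{w_i(S)}=V_W(x).
\]
\emph{Scale invariance}, density, and \emph{continuity} now yield \eqref{e:maxmin} for all problems.

\medskip\noindent\emph{If.} Let $F$ be continuous and satisfy \eqref{e:maxmin}. All maximizers are weakly efficient, by monotonicity and homogeneity of $V_W$. By concavity, the maximizer is therefore unique on every $S_\varepsilon$. The set of maximizers commutes with rescaling, relabeling, and taking $m$th roots. Applying these operations to $S_\varepsilon$ and letting $\varepsilon\to0$ gives \emph{scale invariance}, \emph{anonymity}, and \emph{independence of timing}.

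Finally, let $S'\subset S$ be problems in $\BE$ with $F(S)\in S'$. Since $F(S_\varepsilon)\to F(S)$, there are numbers $\alpha_\varepsilon\to1$ with $F(S_\varepsilon)\in\alpha_\varepsilon S'$. The problem $S_\varepsilon\cap\alpha_\varepsilon S'$ is in $\BE$, has $F(S_\varepsilon)$ as its unique maximizer, and converges to $S'$. Hence $F(S')=F(S)$, which is \emph{weak IIA}. \qed

\end{document}
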